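# Sharp limits of tempered map making in information field theory: $T=1/2$ is asymptotically minimax for ferromagnetic priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enßlin, Frommert and Kitaura reconstruct a log-normal density field from Poisson counts with a family of maps $m_T$, running from the classical solution ($T=0$) to the renormalized one ($T=1$). They ask whether these two bracket the posterior mean $m$, and which temperature is right. We treat both questions for ferromagnetic priors, whose inverse covariance is a graph Laplacian plus a non-negative diagonal, with pixel variance at most one. For every bias $b>0$, pixel number, mask and dataset we prove the pointwise bounds $-Tb/2\le m_T-m\le\max(1-T,0)\,b/2+26$. The bracket therefore holds up to a universal constant, which cannot be zero. Two surveys of a three-dimensional lattice field attain the two bounds to leading order as $b\to\infty$. For fixed $T$, the worst-case root-mean-square error over the class is thus $\max(T,1-T)\,b/2+O(\sqrt{\log b})$. Asymptotically, $T=1/2$ is the unique minimax temperature and halves the error of both end points. Choosing $T$ with knowledge of the true signal does not improve the leading worst-case term $b/4$, whereas the posterior mean has error at most one. Outside this class of priors, for any fixed $b>0$, all temperatures can simultaneously be arbitrarily wrong at unobserved pixels.

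## I. Introduction

### A. Motivation

The main example of information field theory (IFT) in [1] is the recovery of a Gaussian field $s$ from galaxy counts with expectation $\kappa e^{bs}$. Low-order diagrams fail when the bias $b$ is large. They are replaced there by a renormalization flow, whose fixed point is joined to the classical solution by a temperature $T$.

Section V F of [1] reports a surprise. In simulations with $b=2.5$, the renormalized map lies below the classical one, is hardly more accurate, and is beaten by the map at $T=1/2$. The authors ask whether $T=0$ and $T=1$ enclose the correct solution, and how $T$ should be chosen.

These questions reach beyond cosmology. The classical map is the posterior mode and the renormalized map is the mean of Gaussian variational inference. We compare both with the exact posterior mean, without assuming that the posterior is close to a Gaussian.

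### B. Overview of the work

Section II defines the maps and the ferromagnetic priors, normalized to pixel variance at most one. For these priors, Sec. III confines $m_T-m$ to a corridor which does not depend on the data, the mask or the number of pixels (Theorem 1). Section IV constructs surveys whose typical data reach the two edges of the corridor, to leading order for large $b$ (Theorem 2). Section V deduces the asymptotically minimax temperature and a matching lower bound for every way of selecting $T$ (Theorem 3). Section VI shows that there is no corridor for general priors (Theorem 4). We summarize in Sec. VII. Notation is collected in Appendix A.

### C. Previous works

#### 1. Tempered maps

The data model is the log-normal model of Coles and Jones [2], known in statistics as a log-Gaussian Cox process [3]. Enßlin and Weig [4] showed that the maps of [1] minimize a Gibbs free energy over Gaussians, and proposed combining several temperatures. The evidence for $T=1/2$ in [1, 4] is numerical.

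#### 2. Accuracy of Gaussian approximations

Arridge, Ito, Jin and Zhang [5] proved existence and uniqueness of the variational Gaussian for Poisson data, and listed its accuracy as an open problem. The closest error bounds we know are those of Katsevich and Rigollet [6]. For regular posteriors in dimension $N$ with sample size $n\gg N^2$, they bound the rescaled error of the variational mean by $O((N/\sqrt n)^3)$, compared with $O(N/\sqrt n)$ for the mode. Margossian and Saul [7] obtain exact recovery of the mean under symmetry assumptions. Neither result covers a skewed posterior with many empty pixels.

For grouped data, the bias of mode-based estimates was studied in [8] and the consistency of variational ones in [9]. We know of no earlier sharp worst-case comparison of the temperatures.

#### 3. Tools

Lemma 1 below contains the discrete maximum principle and a discrete form of Kato's inequality [10]. Lemma 2 is a known covariance comparison [11], which we derive from the FKG inequality [12]. We use Eldan's stochastic localization [13] in its formulation as a Gaussian observation process [14]. Separating off paths that cross a barrier at some scale is a familiar device for exponentials of Gaussian fields [15]. The new step is to localize the exact posterior with the precision of its own Gaussian approximation, and to turn the barrier crossings into a bounded correction in the maximum principle.

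## II. Basic formalism

### A. Data model and Hamiltonian

A *survey* consists of $N$ pixels, a positive definite signal covariance $S=Q^{-1}$, and zero-responses $\kappa_i\ge0$. Masked pixels have $\kappa_i=0$. The signal $s$ is a centred Gaussian with covariance $S$. Given $s$, the counts $d_i$ are independent Poisson variables with means $\kappa_ie^{bs_i}$, where $b>0$. The posterior is proportional to $e^{-H}$, with

$$H[s]=\tfrac12 s^\dagger Qs-b\,d^\dagger s+\kappa^\dagger e^{bs}.$$

Since $\nabla H$ has posterior mean zero, the optimal map $m=\langle s\rangle_{(s|d)}$ satisfies

$$Qm+b\lambda=b\,d,\qquad \lambda=\kappa\,\langle e^{bs}\rangle_{(s|d)}. \tag{1}$$

### B. Tempered maps

For $T\ge0$ the map $m_T$ is defined by

$$Qm_T+b\lambda_T=b\,d,\qquad \lambda_T=\kappa\exp\!\big(b\,m_T+\tfrac12Tb^2\widehat D\big), \tag{2}$$

$$D=(Q+M)^{-1},\qquad M=b^2\operatorname{diag}\lambda_T .$$

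Here $\widehat D$ is the diagonal of $D$, and we suppress the dependence of $D$ and $M$ on $T$. This is the family of [1] in the form of Eq. (50) of [4], whose covariance is our $TD$.

The map $m_0$ is the unique minimizer of $H$. For $T>0$, Eq. (2) says that $(\mu,\Gamma)=(m_T,TD)$ is a stationary point of

$$\tfrac12\mu^\dagger Q\mu+\tfrac12\operatorname{Tr}(Q\Gamma)-b\,d^\dagger\mu+\kappa^\dagger e^{b\mu+b^2\widehat\Gamma/2}-\tfrac T2\log\det\Gamma .$$

This function is strictly convex and coercive on vectors $\mu$ and positive definite $\Gamma$. Hence $m_T$ exists and is unique. Subtracting (1) from (2) gives

$$Q(m_T-m)=b(\lambda-\lambda_T). \tag{3}$$

### C. Ferromagnetic priors

We call a prior, and a survey using it, *ferromagnetic* if

$$Q_{ij}\le0\quad(i\ne j),\qquad c_i:=\sum_jQ_{ij}\ge0,\qquad S_{ii}\le1 . \tag{4}$$

The last condition only fixes units. For variances up to $\sigma^2$, replace $b$ by $b\sigma$ and measure maps in units of $\sigma$.

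The class contains the exponential correlation function used in [1], sampled at any points of a line. It also contains the finite-difference version of its spectrum $(k^2+q^2)^{-1}$ in any dimension.

**Lemma 1.** Assume (4).

(a) If $\max_iu_i>0$, then $(Qu)_i>0$ at some maximizer $i$ of $u$.

(b) If $F$ is convex and differentiable with $F(0)=0$, then $QF(u)\le F'(u)\,Qu$ componentwise.

(c) If $\Delta$ is positive semidefinite, then $(Q\widehat\Delta)_i\le2(Q\Delta)_{ii}$.

*Proof.* Write

$$(Qu)_i=\sum_{j\neq i}|Q_{ij}|(u_i-u_j)+c_iu_i .$$

On the set $I$ of maximizers all terms are non-negative. If they all vanished, then $1_I^\dagger Q1_I=0$, contradicting positive definiteness. This proves (a).

For (b), use $F(u_i)-F(t)\le F'(u_i)(u_i-t)$ with $t=u_j$ and $t=0$. For (c), write $\Delta$ as a sum of matrices $ww^\dagger$ and apply (b) to each $w$ with $F(t)=t^2$. ∎

Let $A$ be $Q$ plus a non-negative diagonal matrix. Then $A$ also satisfies (4). Applying (a) to the columns of $-A^{-1}$ shows that $A^{-1}$ has non-negative entries.

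**Lemma 2.** For such an $A$ and any vector $J$, consider the density proportional to $\exp(-\frac12s^\dagger As+J^\dagger s-\kappa^\dagger e^{bs})$. Its covariance $\Gamma$ and exponential moments satisfy

$$0\le\Gamma_{ij}\le(A^{-1})_{ij},\qquad \langle e^{bs_i}\rangle\le\exp\!\big(b\langle s_i\rangle+\tfrac12b^2(A^{-1})_{ii}\big).$$

*Proof.* The FKG inequality [12] states that square-integrable increasing functions are non-negatively correlated under a smooth positive density $p$ with $\partial_i\partial_j\log p\ge0$ for $i\ne j$. It applies here, so $\Gamma_{ij}\ge0$. Integration by parts gives

$$(A\Gamma)_{ij}+b\kappa_i\operatorname{Cov}(e^{bs_i},s_j)=\delta_{ij}.$$

By FKG again, $(A\Gamma)_{ij}\le\delta_{ij}$. Multiplying by $A^{-1}$ proves the first claim. For the second, apply the bound on $\Gamma_{ii}$ with $J_i$ replaced by $J_i+t$, and integrate twice over $t\in[0,b]$. ∎

## III. The error corridor

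### A. Statement and elementary bounds

**Theorem 1.** For every ferromagnetic survey, every $b>0$, $T\ge0$ and dataset $d$, and at every pixel,

$$-\frac{Tb}{2}\;\le\; m_T-m\;\le\;\min\Big\{\frac b2,\ \frac{(1-T)_+\,b}{2}+26\Big\}. \tag{5}$$

Moreover $m_T\le m_0$. In particular,

$$m_1-26\le m\le m_0 .$$

The proof occupies Secs. III A to III D. Suppose first that $m-m_T$ has a positive maximum. By (3) and Lemma 1(a), $\lambda_T>\lambda$ at some maximizer, so $\kappa>0$ there. Jensen's inequality gives $\lambda\ge\kappa e^{bm}$. At that pixel, therefore, $m-m_T<Tb\widehat D/2\le Tb/2$.

Likewise, if $m_T-m$ has a positive maximum, then $\lambda>\lambda_T\ge\kappa e^{bm_T}$ at some maximizer. Lemma 2 gives $\lambda\le\kappa e^{bm+b^2/2}$, so the maximum is below $b/2$.

A positive maximum of $m_T-m_0$ would require $\lambda_0>\lambda_T$ at a pixel where $m_T>m_0$, which (2) excludes.

It remains to prove the bound containing the constant 26, and we may assume $b>52$. The preceding argument loses the factor $1-T$ because it bounds $\lambda$ by the prior variance, whereas $\lambda_T$ contains the smaller variance $\widehat D$. We close this gap by adding fictitious data.

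### B. Fictitious measurements

Fix $d$ and $T$, and hence $M$. Draw $s$ from the posterior and observe

$$Y_\tau=\tau Ms+M^{1/2}B_\tau,\qquad\tau\ge0,$$

where $B$ is an independent standard Brownian motion. We write $\mathbb E$ for the average over $s$ and $B$. Given the observations up to time $\tau$, the signal has density proportional to

$$\exp\big(-H[s]+Y_\tau^\dagger s-\tfrac\tau2s^\dagger Ms\big).$$

Denote its mean by $m(\tau)$, its covariance by $\Gamma(\tau)$, and its expectation of $\kappa e^{bs}$ by $\lambda(\tau)$. Then $m(\tau)$ and $\lambda(\tau)$ are martingales starting at $m$ and $\lambda$. As in (1),

$$Qm(\tau)+b\lambda(\tau)=b\,d+Y_\tau-\tau Mm(\tau). \tag{6}$$

Put $D(\tau)=(Q+\tau M)^{-1}$, so that $D(1)=D$. Lemma 2 gives

$$0\le\Gamma_{ij}(\tau)\le D_{ij}(\tau),\qquad \lambda(\tau)\le\kappa\exp\!\big(b\,m(\tau)+\tfrac12b^2\widehat D(\tau)\big). \tag{7}$$

The mean is a smooth function of $(\tau,Y_\tau)$ with $\partial m_i/\partial Y_j=\Gamma_{ij}$. By Itô's formula, the quadratic variation of $m_i(\tau)$ grows at the rate

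$$\sum_j\Gamma_{ij}(\tau)^2M_{jj}\le\big(D(\tau)MD(\tau)\big)_{ii}=-\frac{d}{d\tau}D_{ii}(\tau). \tag{8}$$

We divide the observation into steps. Set $\tau_0=0$ and, for $k\ge1$,

$$\tau_k=4^k/b,\qquad\beta_k=2^k,\qquad\varepsilon_k=64^{-k},\qquad r_k=\beta_k^{-1}\log(1/\varepsilon_k).$$

Let $K$ be the first index with $\tau_K\ge2$, so that $\tau_K<8$. For $1\le k\le K$ define

$$v_k=m(\tau_k)-m(\tau_{k-1}),\qquad\Delta_k=D(\tau_{k-1})-D(\tau_k),\qquad x_k=v_k-\tfrac12\beta_k\widehat\Delta_k .$$

Each $\Delta_k$ is positive semidefinite with diagonal at most one. By (8) and the exponential supermartingale inequality, each component of $e^{\beta_kx_k}$ has conditional mean at most one given the past, that is, the observations up to $\tau_{k-1}$. Hence

$$\Pr\big((x_k)_i>r_k+t\mid\text{past}\big)\le\varepsilon_ke^{-\beta_kt}\qquad(t\ge0).$$

Large steps are detected by the convex functions

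$$F_k(t)=\int_0^t\min\{1,\beta_k(t'-r_k)_+\}\,dt'$$

and the soft indicators $\varphi_k=F_k'(x_k)$. The tail bound gives, componentwise,

$$\mathbb E[\varphi_k\mid\text{past}]\le\varepsilon_k,\qquad\mathbb EF_k''(x_k)\le\beta_k\varepsilon_k,\qquad\mathbb EF_k(x_k)\le\varepsilon_k/\beta_k. \tag{9}$$

### C. The effect of large steps

Large steps are rare, but they may carry most of $\lambda$. We show that their effect on the map is nevertheless bounded. Define the deterministic vector

$$f_k=\mathbb EF_k(x_k)+\tfrac12\varepsilon_k\beta_k\widehat\Delta_k .$$

By (9), $0\le f_k\le\varepsilon_k\beta_k=32^{-k}$. We claim that

$$Qf_k\le b\varepsilon_k\lambda-b\,\mathbb E[\varphi_k\lambda(\tau_k)]+2\varepsilon_k\beta_k\tau_k\widehat M. \tag{10}$$

Lemma 1(b) gives

$$Q\,\mathbb EF_k(x_k)\le\mathbb E[\varphi_kQv_k]-\tfrac12\beta_k\,(\mathbb E\varphi_k)\,Q\widehat\Delta_k. \tag{11}$$

Write $\delta$ for increments over the $k$-th step. From (6),

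$$Qv_k=b\lambda(\tau_{k-1})-b\lambda(\tau_k)+\big[\delta Y-\delta\tau\,Mm(\tau_k)\big]-\tau_{k-1}Mv_k .$$

Multiply by $\varphi_k$ and average. The first term contributes at most $b\varepsilon_k\lambda$, by (9). The last contributes at most zero, since $v_k>0$ wherever $\varphi_k>0$.

In the bracket we may replace $m(\tau_k)$ by $s$, because $\varphi_k$ is known at time $\tau_k$. The bracket then becomes $M^{1/2}\delta B$. Gaussian integration by parts in $\delta B_i$, with (7) and (9), yields

$$M_{ii}^{1/2}\,\mathbb E[(\varphi_k)_i\,\delta B_i]=\delta\tau\,M_{ii}\,\mathbb E\big[F_k''((x_k)_i)\,\Gamma_{ii}(\tau_k)\big]\le\varepsilon_k\beta_k\tau_kM_{ii}.$$

For the last term of (11), the identity $QD(\tau)=1-\tau MD(\tau)$ gives $(Q\Delta_k)_{ii}\le\tau_kM_{ii}$. By Lemma 1(c), the vector $\tau_k\widehat M-\frac12Q\widehat\Delta_k$ is non-negative. Therefore

$$-\tfrac12\beta_k(\mathbb E\varphi_k)\,Q\widehat\Delta_k\le\beta_k(\mathbb E\varphi_k)\big(\tau_k\widehat M-\tfrac12Q\widehat\Delta_k\big)\le\beta_k\varepsilon_k\big(\tau_k\widehat M-\tfrac12Q\widehat\Delta_k\big).$$

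Inserting these estimates into (11) proves (10).

### D. Summation over the steps

The scales were chosen so that, as quadratic forms,

$$\sum_{k=1}^K\beta_k\Delta_k+b\,D(\tau_K)\preceq b\,D+32\,S. \tag{12}$$

This is verified in Appendix B.

Fix a pixel, and suppose that $\varphi_k<1$ there for all $k$. Then

$$\sum_kx_k\le\sum_k(r_k+\beta_k^{-1})\le2\log64+1<9.4 .$$

By (7) and (12), this implies

$$\lambda(\tau_K)\le\lambda_*:=\kappa\exp\!\big(b\,m+\tfrac12b^2\widehat D+25.4\,b\big).$$

In the remaining case $\sum_k\varphi_k\ge1$. Thus $\lambda(\tau_K)\le\lambda_*+\sum_k\varphi_k\lambda(\tau_K)$ always, and the martingale property gives

$$\lambda\le\lambda_*+\sum_k\mathbb E[\varphi_k\lambda(\tau_k)].$$

Set $f=\sum_kf_k\le1/31$ and $\varepsilon=\sum_k\varepsilon_k\le1/63$. We sum (10), using $\widehat M=b^2\lambda_T$ and $\varepsilon_k\beta_k\tau_k=8^{-k}/b$, and obtain

$$Qf\le-(1-\varepsilon)\,b\lambda+b\lambda_*+\tfrac27\,b\lambda_T .$$

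The unknown $\lambda$ now cancels against (3). For $u=m_T-m+f/(1-\varepsilon)$ we find

$$(1-\varepsilon)\,Qu\le b\big(\lambda_*-\tfrac23\lambda_T\big).$$

If $u$ has a positive maximum, Lemma 1(a) provides a maximizer where $\lambda_T<\frac32\lambda_*$, and in particular $\kappa>0$. Taking logarithms there,

$$u<\tfrac12(1-T)\,b\widehat D+25.4+\frac{\log(3/2)}b+\frac{f}{1-\varepsilon}<\tfrac12(1-T)_+b+26 .$$

Since $m_T-m\le u$ everywhere, Theorem 1 follows. ∎

### E. Failure of the exact bracket

The constant 26 is not optimized, but it cannot be replaced by zero. Take one pixel with $S=\kappa=1$ and $d=0$. As $b\to\infty$ the posterior becomes a standard Gaussian conditioned to be negative, and $m\to-\sqrt{2/\pi}$ by dominated convergence.

By (2), $x=-m_1>0$ solves

$$x+b^{-1}\log(x/b)=\frac{b}{2(1+bx)} .$$

The left side increases in $x$ and tends to $x$. The right side decreases in $x$ and tends to $1/(2x)$. Hence $x\to1/\sqrt2$, and

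$$m_1-m\to\sqrt{2/\pi}-1/\sqrt2>0.09 .$$

The posterior mean can therefore lie below both maps.

## IV. Two surveys at the edges of the corridor

### A. The prior

Write $\bar u$ for the pixel average of $u$, and $\|u\|^2=N^{-1}\sum_iu_i^2$. In this section $C$ denotes absolute constants. We first take $b$ large, and then the lattice large depending on $b$.

On the periodic lattice with $N=L^3$ pixels, consider the spectrum

$$P(k)=\frac{a}{\omega(k)+q^2},\qquad\omega(k)=4\sum_{\nu=1}^3\sin^2\frac{k_\nu}2,\qquad q^2=\frac{ab^2}N .$$

The numbers $P(k)$ are the eigenvalues of $S$. The constant mode contributes $P(0)/N=b^{-2}$ to the pixel variance. As $a$ increases, the contribution of the other modes increases continuously from $0$ to $(N-1)/b^2$. For $N\ge2b^2$ we can thus fix $a$ by $S_{ii}=1$. This prior is ferromagnetic.

**Theorem 2.** For every sufficiently large $b$, and $L$ sufficiently large depending on $b$, each of the following holds for this prior with probability at least $1-2b^{-2}$ over signal and data.

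(a) In the *shallow survey*, $\kappa_i=1/N$, simultaneously for all $0\le T\le b$,

$$\bar m_T-\bar s\ge\tfrac12(1-T)\,b-2 .$$

(b) In the *deep survey*, $\kappa_i=\exp(-11\,b\sqrt{\log b})$, simultaneously for all $0\le T\le b$,

$$\bar m_T-\bar s\le-\tfrac12Tb+12\sqrt{\log b},$$

and $\|m_T-s\|\ge b^2/4$ for all $T>b$.

Both proofs use some spectral estimates. Since $\omega(k)\ge4|k|^2/\pi^2$ on $(-\pi,\pi]^3$, we have $N^{-1}\sum_{k\ne0}\omega^{-5/4}\le C$. The normalization then gives $1-b^{-2}\le Ca$. Also $Q_{ii}=6/a+b^2/N\ge1/S_{ii}=1$, so $a\le12$. Consequently

$$\|Q\|_{\rm op}\le C,\qquad Q1=\frac{b^2}N\,1,\qquad\frac1N\sum_{k\ne0}P(k)^{5/4}\le C. \tag{13}$$

Write $S=b^{-2}11^\dagger+G$, where $G1=0$ and $|G_{ij}|\le1$. By translation invariance and (13), every column of $G$ satisfies

$$\frac1N\sum_iG_{ij}^2=\frac1{N^2}\sum_{k\neq0}P(k)^2\le CN^{-2/5}. \tag{14}$$

The average $\bar s$ has variance $b^{-2}$, so $|\bar s|\le1/2$ except with probability at most $2e^{-b^2/8}$.

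### B. The shallow survey

Here the total count measures the log-normal mean $e^{b^2/2}$. The loop factor in (2) explains at most $e^{Tb^2/2}$ of it, and the map must rise to supply the rest.

Given $s$, the total count $n=\sum_id_i$ is Poisson with mean $e^{b\bar s}W$, where $W$ is the pixel average of $e^{b(s-\bar s)}$. The mean of $W$ is $e^{(b^2-1)/2}$. Its variance is

$$e^{b^2-1}N^{-2}\sum_{ij}(e^{b^2G_{ij}}-1),$$

which tends to zero as $L\to\infty$, by (14).

Put $n_0=e^{b^2/2-b}$ and $n_1=b^2e^{b^2/2}$. If $|\bar s|\le1/2$ and $W\ge e^{b^2/2-1}$, the Poisson mean is at least $4n_0$. Chebyshev's inequality then gives $n\ge2n_0$ except with probability at most $1/n_0$. Markov's inequality gives $n\le n_1$ except with probability at most $b^{-2}$. Thus, with the required probability,

$$|\bar s|\le\tfrac12,\qquad2n_0\le n\le n_1 .$$

We work on this event, and let $T\le b$ and $\Lambda=\sum_i(\lambda_T)_i$. From $m_T=bS(d-\lambda_T)$ and $0\le S_{ij}\le1$ we get $m_T\le bn_1$. Hence $\Lambda\le\exp(b^2n_1+b^3/2)$, independently of $L$. Furthermore,

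$$\bar m_T=\frac{n-\Lambda}b,\qquad m_T-\bar m_T=b\,G(d-\lambda_T).$$

The second vector has entries bounded independently of $L$, and its norm tends to zero by (14). Both statements are uniform in $T$ and in the data considered. For large $L$ the pixel average of $e^{b(m_T-\bar m_T)}$ is therefore at most $3/2$, and

$$\Lambda\le\tfrac32\exp\!\big(b\,\bar m_T+\tfrac12Tb^2\big).$$

Suppose that $\bar m_T<(1-T)b/2-1$. Then $\Lambda\le\frac32n_0$, and so $\bar m_T\ge n_0/(2b)>b/2$, a contradiction. This proves (a).

### C. The deep survey

Here the peaks responsible for the log-normal mean are all but certain to be detected. Equation (2) nevertheless applies almost the full loop factor in the empty pixels, and the map must sink to compensate.

Put $h=11\sqrt{\log b}$, so that $\kappa_i=e^{-bh}$. Then

$$\Pr(d_i>0)\le\Pr(s_i>h-1)+e^{-b}\le b^{-50}.$$

Both $\|s\|^2$ and $\|m\|^2$ have expectation at most one. By Markov's inequality, the following event has the required probability: at most a fraction $b^{-48}$ of the pixels is occupied, $\|s\|$ and $\|m\|$ are at most $b^2/2$, and $|\bar s|\le1/2$. We work on this event.

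If $T\le b$, Theorem 1 gives $\|m_T\|\le b^2$. If $T>b$ and $\|m_T\|>b^2$, then $\|m_T-s\|\ge b^2/2$ and there is nothing more to prove. We may thus assume $\|m_T\|\le b^2$.

Let $V$ be the set of empty pixels and take $N\ge b^{26}$. By (13), $\|Q1_V\|\le Cb^{-24}$. Summing (2) over $V$ gives

$$\frac1N\sum_{i\in V}M_{ii}=-\frac bN(Q1_V)^\dagger m_T\le Cb^{-21}.$$

Put $\theta=b^{-10}$. The set $E$ of pixels that are occupied or have $M_{ii}>\theta$ therefore has at most $\theta N$ elements.

It follows that $Q+M$ is bounded above by $Q+\theta$ plus a positive semidefinite matrix of rank at most $\theta N$. By eigenvalue interlacing, $\operatorname{Tr}D$ is at least the sum of the numbers $P/(1+\theta P)$ with the constant mode and at most $\theta N$ other modes omitted.

We have $P/(1+\theta P)\ge P-\theta^{1/4}P^{5/4}$. By Hölder's inequality and (13), the sum of $P$ over the omitted non-constant modes is at most $CN\theta^{1/5}$. Hence

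$$N^{-1}\operatorname{Tr}D\ge1-b^{-2}-C\theta^{1/4}-C\theta^{1/5}\ge1-Cb^{-2}.$$

Outside $E$ we have $\lambda_T\le1$, which by (2) means $m_T\le h-Tb\widehat D/2$. The pixels in $E$ contribute at most $\theta$ to $N^{-1}\operatorname{Tr}D$, and at most $\theta^{1/2}\|m_T\|\le1$ to $\bar m_T$. Thus

$$\bar m_T\le h+1-\tfrac12Tb\,(1-Cb^{-2}).$$

For $T\le b$ this gives the first claim in (b). For $T>b$ it gives $|\bar m_T-\bar s|\ge b^2/4$, and hence the second. ∎

## V. The choice of temperature

### A. Worst-case error

Define

$$\mathcal E_b(T)=\sup\ \big\langle\|m_T-s\|^2\big\rangle_{(d,s)}^{1/2},$$

where the supremum runs over all ferromagnetic surveys. The same quantity for the posterior mean, or even for the zero map, is at most one.

**Theorem 3.** Let $b$ be sufficiently large.

(a) For $0\le T\le b$,

$$-13\sqrt{\log b}\;\le\;\mathcal E_b(T)-\frac b2\max(T,1-T)\;\le\;27 .$$

For $T>b$, $\mathcal E_b(T)\ge b^2/5$.

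(b) There is a single ferromagnetic survey in which, with probability at least $1-4b^{-2}$,

$$\|\tilde m-s\|\ge\frac b4-7\sqrt{\log b}$$

simultaneously for every $\tilde m=m_T$ with $T\ge0$, and for every convex combination $\tilde m$ of maps with $0\le T\le b$.

*Proof.* The upper bound in (a) follows from Theorem 1 and $\langle\|m-s\|^2\rangle_{(d,s)}\le1$. For the lower bounds use $\|u\|\ge|\bar u|$, with the shallow survey if $T\le1/2$ and the deep survey otherwise. The exceptional event costs a factor $(1-2b^{-2})^{1/2}$, which is absorbed in the stated constants.

For (b), join the two surveys as independent patches of equal size. The prior is block diagonal and ferromagnetic, and (2) decouples. Let $e_1$ and $e_2$ be the averages of $\tilde m-s$ over the shallow and the deep patch. For $\tilde m=m_T$ with $T\le b$, the temperature cancels between the two estimates of Theorem 2:

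$$e_1-e_2\ge\tfrac12b-14\sqrt{\log b}.$$

This inequality is preserved by convex combinations, and

$$\|\tilde m-s\|^2\ge\tfrac12(e_1^2+e_2^2)\ge\tfrac14(e_1-e_2)^2 .$$

For $T>b$ the deep patch alone gives $\|m_T-s\|\ge b^2/(4\sqrt2)$. ∎

### B. Consequences

For ferromagnetic surveys, the leading terms as $b\to\infty$ are as follows.

| Map | Worst-case root-mean-square error |
|---|---|
| Classical, $T=0$ | $b/2$ |
| Renormalized, $T=1$ | $b/2$ |
| Intermediate, $T=1/2$ | $b/4$ |
| Best $T$, chosen knowing the survey, data and signal | $b/4$ |
| Posterior mean | at most $1$ |

By part (a), any temperature that does at least as well as $T=1/2$ in the worst case equals $1/2+O(\sqrt{\log b}/b)$. Part (b) identifies the obstruction to further tuning. A change in survey depth can imprint a spurious step of height at least $(1-o(1))\,b/2$ on the map, and no temperature in $[0,b]$ removes it.

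## VI. Priors outside the ferromagnetic class

### A. Statement

The row-sum condition in (4) prevents an error at observed pixels from being amplified at unobserved ones. Without it there is no corridor, however weak the non-linearity.

**Theorem 4.** Fix any $b>0$ and $R\ge3$. There is a survey with $S_{ii}\le1$ and $Q_{ij}\le0$ for $i\ne j$ with the following property. With probability at least $1-5/R^2$, every map $m_T$, $T\ge0$, differs from both $m$ and $s$ by more than $R$ at one of two unobserved pixels.

### B. Construction

A *star* consists of an unobserved hub with signal $z\sim\mathcal N(0,1)$ and $n$ leaves with common zero-response $\kappa$. The leaf signals are $s_i=\eta z+\xi_i$, with independent $\xi_i\sim\mathcal N(0,\frac12)$ and $0<\eta\le1/\sqrt2$. The prior quadratic form is $z^2+2\sum_i(s_i-\eta z)^2$, so the two stated conditions hold. The survey will consist of two independent stars.

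Let $\zeta$ be the value of $m_T$ at the hub, and put $\gamma=b^2/2$. Equation (2) gives

$$\zeta=b\eta\sum_i(d-\lambda_T)_i,\qquad(m_T)_i=\eta\zeta+\tfrac b2(d-\lambda_T)_i. \tag{15}$$

Conditioning the Gaussian of covariance $D$ on the hub shows that $D_{ii}=(2+M_{ii})^{-1}+\rho_i$ with $0\le\rho_i\le\eta^2$. Hence

$$(\lambda_T)_i=\ell(d_i;T,b\eta\zeta+T\gamma\rho_i),$$

where $\ell(j;T,t)$ is the unique positive root of

$$\log\frac\ell\kappa=t+\gamma(j-\ell)+\frac{T\gamma}{2(1+\gamma\ell)} .$$

This root is continuous and increasing in $T$ and $t$, and is at most $\max\{j,\kappa e^{t+T\gamma/2}\}$.

Let $\Psi_\kappa(T,t,t')$ be the expectation of $\ell(j;T,t)-j$, where $j$ is Poisson with random mean $\kappa e^{t'+b\xi_1}$. The bound on $\ell$ makes $\Psi_\kappa$ continuous.

We expand it at $t=t'=0$ in the mean count $p=\kappa e^{\gamma/2}\to0$. The probabilities of $j=0$ and $j=1$ are $1-p+O(p^2)$ and $p+O(p^2)$. The values $j\ge2$ contribute a non-negative $O(p^2)$ to the expectation of $\ell$. At $T=1$,

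$$\ell(0;1,0)=p-(\gamma+\tfrac12\gamma^2)p^2+O(p^3),\qquad\ell(1;1,0)=e^\gamma p+O(p^2).$$

Therefore

$$\Psi_\kappa(1,0,0)\ge\big(e^\gamma-1-\gamma-\tfrac12\gamma^2\big)p^2+O(p^3).$$

Choose $\kappa_1$ small enough that this is positive. By continuity, $\Psi_{\kappa_1}(T_*,0,0)>0$ for some $0<T_*<1$. At this temperature,

$$\Psi_\kappa(T_*,0,0)=\big(e^{-(1-T_*)\gamma/2}-1\big)p+O(p^2),$$

which is negative for some small $\kappa=\kappa_2$. Thus there are $\alpha,c>0$ such that, for all $|t'|\le\alpha$,

$$\Psi_{\kappa_1}(T_*,-\alpha,t')\ge2c,\qquad\Psi_{\kappa_2}(T_*,\alpha,t')\le-2c .$$

Give the two stars the responses $\kappa_1$ and $\kappa_2$, and choose $\eta$ with $2Rb\eta+\gamma\eta^2\le\alpha$. Except with probability at most $4/R^2$, both $|s|$ and $|m|$ are at most $R$ at both hubs.

Given the hubs, the counts on each star are independent and identically distributed. For large $n$, the law of large numbers gives, outside a further event of probability at most $1/R^2$,

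$$\sum_{\text{star }1}\big[\ell(d_i;T_*,-\alpha)-d_i\big]\ge cn,\qquad\sum_{\text{star }2}\big[\ell(d_i;T_*,\alpha)-d_i\big]\le-cn .$$

We also take $n>2R/(b\eta c)$.

Suppose that $T\ge T_*$ and $|\zeta|\le2R$ on the first star. Then $(\lambda_T)_i\ge\ell(d_i;T_*,-\alpha)$, and (15) gives $\zeta<-2R$, a contradiction. Similarly, if $T\le T_*$ and $|\zeta|\le2R$ on the second star, then $(\lambda_T)_i\le\ell(d_i;T_*,\alpha)$ and $\zeta>2R$. So for every $T$ we have $|m_T|>2R$ at one of the hubs, which proves Theorem 4. ∎

## VII. Summary and outlook

For ferromagnetic priors, the classical map is always an upper bound on the posterior mean. The renormalized map is a lower bound up to a universal additive constant, whose optimal value lies between $0.09$ and $26$. At large bias, the temperature $1/2$ found empirically in [1] is asymptotically minimax in this class, and no selection of the temperature improves its leading worst-case error $b/4$. A map whose error stays bounded over the class as $b$ grows must therefore leave the tempered family.

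The minimax statement concerns worst cases at large $b$, and the surveys that prove it are very large. It does not show that $T=1/2$ is best for a given survey, including the one with $b=2.5$ in [1]. For $T\le1$, the refined upper bound in (5) improves on $b/2$ only when $Tb>52$. Finding the optimal constant, and the minimax temperature at moderate bias, remains open.

## Appendix A: Notation

A dagger denotes transposition. Products, functions and inequalities of vectors are componentwise. For a matrix $A$, $\widehat A$ is the vector of its diagonal entries, and $A\preceq A'$ means that $A'-A$ is positive semidefinite. The symbol $1$ denotes the constant vector or the identity matrix, $1_I$ is the indicator of a pixel set $I$, and $t_+=\max(t,0)$. Brackets $\langle\cdot\rangle_{(s|d)}$ and $\langle\cdot\rangle_{(d,s)}$ denote posterior and joint averages. Our $m_0$ and $m_1$ are the maps called $m_{T=0}$ and $m_{T=1}$ in [1].

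## Appendix B: The propagator inequality

We prove (12) for $b>52$. With $X=S^{1/2}MS^{1/2}$ we have

$$D(\tau)=S^{1/2}(1+\tau X)^{-1}S^{1/2}.$$

It therefore suffices to treat each eigenvalue $x$ of $X$, and the case $x=0$ is immediate.

For $x>0$, let $\nu$ be the probability measure $x(1+\tau x)^{-2}d\tau$ on $[0,\infty)$. Put $\beta(\tau)=\beta_k$ on $(\tau_{k-1},\tau_k]$. The claim becomes

$$\int_0^{\tau_K}\beta\,d\nu-b\,\nu([1,\tau_K])\le32 .$$

We have both $\beta(\tau)\le2+2\sqrt{b\tau}$ and $\beta(\tau)\le\sqrt{8b}\le b/2$. Use the first bound on $[0,1]$ and the second on $[1,\tau_K]$. Since $\tau_K\ge2$, the left side is at most

$$2+2\sqrt b\int_0^1\sqrt\tau\,d\nu-\frac b2\,\nu([1,2]).$$

With $y=\min(x,1/x)$,

$$\int_0^1\sqrt\tau\,d\nu\le\min\Big\{\frac{2x}3,\frac\pi{2\sqrt x}\Big\}\le\frac\pi2\sqrt y,\qquad\nu([1,2])=\frac x{(1+x)(1+2x)}\ge\frac y6 .$$

The left side is thus at most $2+\pi\sqrt{by}-by/12\le2+3\pi^2<32$. ∎

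## References

[1] T. A. Enßlin, M. Frommert and F. S. Kitaura, Phys. Rev. D **80**, 105005 (2009), arXiv:0806.3474.

[2] P. Coles and B. Jones, MNRAS **248**, 1 (1991).

[3] J. Møller, A. R. Syversveen and R. P. Waagepetersen, Scand. J. Statist. **25**, 451 (1998).

[4] T. A. Enßlin and C. Weig, Phys. Rev. E **82**, 051112 (2010), arXiv:1004.2868.

[5] S. R. Arridge, K. Ito, B. Jin and C. Zhang, Inverse Problems **34**, 025005 (2018), arXiv:1709.05885.

[6] A. Katsevich and P. Rigollet, Ann. Statist. **52**, 1384 (2024), arXiv:2301.02168.

[7] C. C. Margossian and L. K. Saul, arXiv:2410.11067 (2024).

[8] N. E. Breslow and X. Lin, Biometrika **82**, 81 (1995).

[9] P. Hall, J. T. Ormerod and M. P. Wand, Statistica Sinica **21**, 369 (2011).

[10] T. Kato, Israel J. Math. **13**, 135 (1972).

[11] B. Helffer and J. Sjöstrand, J. Stat. Phys. **74**, 349 (1994); for the variance bound, H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

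[12] C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, Commun. Math. Phys. **22**, 89 (1971); for densities, S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).

[13] R. Eldan, Geom. Funct. Anal. **23**, 532 (2013).

[14] A. El Alaoui and A. Montanari, IEEE Trans. Inf. Theory **68**, 7423 (2022).

[15] N. Berestycki, Electron. Commun. Probab. **22**, no. 27 (2017).
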